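# The precedence constrained knapsack problem: Approximating maximally violated inequalities at a vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close an efficient algorithm can come to a maximally violated inequality, in the one-norm normalization, at a fractional vertex of the linear relaxation of the precedence constrained knapsack problem. Let $n$ be the number of variables and $k$ the number of fractional break-points. We give a randomized polynomial-time algorithm with ratio $O(k+n^{1/4+\varepsilon})$ for any fixed $\varepsilon>0$, and a deterministic one with ratio $O(k+\sqrt n\log^2 n)$. The dependence on $k$ is almost optimal: ratio $O(k^{1-\varepsilon})$ is NP-hard to achieve, and ratio $O(k/\log^4k)$ is ruled out by the Exponential Time Hypothesis. At vertices with no variable equal to one, however, the ratio $O(\min\{k,\sqrt n\log n\})$ can be achieved deterministically.

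*Keywords:* Precedence-constrained knapsack problem; Separation problem; Break-points; Shrinking; Approximation algorithms

## 1. Introduction

Let $G=(V,A)$ be a directed graph on $n$ nodes, with weights $a\in\mathbb Z_+^V$ and a capacity $b\in\mathbb Z_+$. The precedence-constrained knapsack problem (PCKP) is to maximize a linear function over the integer points of

$$P(G,a,b)=\{x\in[0,1]^V: ax\le b,\ x_i\le x_j\ \ \forall (i,j)\in A\}.$$

This structure occurs in many scheduling models, notably in open pit mining, and its polyhedral study goes back to Boyd [3]. Park and Park [17] and van de Leensel et al. [20] analyzed the lifting of minimal induced cover (MIC) inequalities, and Boland et al. [2] derived facets from cliques.

Espinoza, Goycoolea and Moreno [10] proposed looking for a *maximally violated* inequality: a valid inequality $\alpha x\le\beta$ that maximizes $(\alpha x^*-\beta)/\|\alpha\|_1$ at a given point $x^*$. They showed that its positive coefficients can be confined to the *break-points* of $x^*$, and they gave a shrinking operation that preserves the maximal violation. In their experiments, fractional break-points made up less than 4% of the variables on average. Their separation routine is a heuristic for lifted MIC inequalities, and it comes with no bound on the violation attained.

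At an arbitrary point no efficient algorithm can have such a bound unless $\mathcal P=\mathcal{NP}$, because finding any violated inequality is already hard [12,15]. A cutting plane algorithm, however, starts from a vertex of $P(G,a,b)$, and a fractional vertex is easy to cut off. This suggests the question studied here. *At a vertex, what fraction of the maximal violation can be obtained in polynomial time, and do few fractional break-points provably help?*

Let $k$ be the number of fractional break-points. We prove the following.

* At a fractional vertex, a valid inequality whose violation is within a factor $O(k+n^{1/4+\varepsilon})$ of the maximum can be found in polynomial time, with high probability. The factor $O(k+\sqrt n\log^2n)$ is achieved deterministically. Both bounds remain true at vertices of relaxations with $O(\log n)$ additional rows, such as earlier cuts (Theorem 11).
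* The factor $O(k^{1-\varepsilon})$ is NP-hard to achieve, even when $k=\Theta(n^\gamma)$ for a fixed rational $\gamma\in(0,1)$. The Exponential Time Hypothesis (ETH) excludes $O(k/\log^4k)$ (Theorem 13). Thus, for $\gamma>1/4$, the exponent of $k$ in our randomized algorithm is optimal unless $\mathcal{NP}\subseteq\mathcal{BPP}$.
* The factor $O(n^{1-\varepsilon})$ is also NP-hard at general vertices, but $O(\sqrt n\log n)$ is achievable at vertices with no variable equal to one (Theorem 15).

We know of no earlier approximation guarantee for this problem. Fenchel cuts [4], local cuts [8] and exact knapsack separation [16] rely on an exact optimization oracle, possibly in a smaller space. Del Pia et al. [9] study the complexity of separating extreme points of knapsack relaxations, but for particular families of inequalities. Our guarantees are relative to all valid inequalities.

Section 2 fixes notation and states the results we borrow. Section 3 reduces approximate separation to the construction of certain certificates, and Section 4 constructs them. Section 5 contains the hardness results, and Section 6 treats vertices with no variable at one.

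## 2. Definitions, assumptions, and known results

As in [10], we assume that $G$ is acyclic and transitive. The other working assumptions of [10] are that $a(V)>b$ and that every node belongs to some feasible solution. Our algorithms do not need them, and our hard instances satisfy them. We write $y(S)=\sum_{i\in S}y_i$, and $\chi^S$ for the incidence vector of $S$. All data are rational, and logarithms are to base two.

**Definition 1.** For $S\subseteq V$, let

$$cl(S)=S\cup\{j:(i,j)\in A\text{ for some }i\in S\},\qquad rcl(S)=S\cup\{i:(i,j)\in A\text{ for some }j\in S\}.$$

A set $X$ is a *closure* if $cl(X)=X$, and a *feasible closure* if also $a(X)\le b$. We denote by $K$ the convex hull of the incidence vectors of feasible closures. An inequality is *valid* if it holds on $K$.

**Definition 2.** Let $x^*\in P(G,a,b)$. The *violation* of an inequality $\alpha x\le\beta$ with $\alpha\neq0$ is $(\alpha x^*-\beta)/\|\alpha\|_1$. Define

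$$\delta(x^*)=\max_{\|\alpha\|_1\le1}\ \min_{y\in K}\ \alpha(x^*-y)=\min_{y\in K}\|x^*-y\|_\infty. \tag{1}$$

An algorithm *separates $x^*$ with ratio $\rho$* if it returns a valid inequality of violation at least $\delta(x^*)/\rho$ when $x^*\notin K$, and reports that $x^*\in K$ otherwise.

The second equality in (1) is the minimax theorem. If $x^*\notin K$, then $\delta(x^*)$ is the violation of a maximally violated inequality.

**Definition 3.** Let $x^*\in P(G,a,b)$. Put $I=\{i:x_i^*=1\}$, $O=\{i:x^*_i=0\}$ and $F=V\setminus(I\cup O)$. An arc $(i,j)$ is *tight* if $x_i^*=x_j^*$. A node entered by no tight arc is a *break-point* [10], and $k$ denotes the number of break-points in $F$. The *fractional components* $F_1,\dots,F_m$ are the connected components of the undirected graph formed on $F$ by the tight arcs.

The following observation is standard; see Bienstock and Zuckerberg [1].

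**Proposition 4.** *If $x^*$ is a vertex of a polytope defined by the bounds, the precedence constraints and $t$ further inequalities, then $m\le t$. A non-integral point $x^*\in P(G,a,b)$ is a vertex of $P(G,a,b)$ if and only if $m=1$, $ax^*=b$ and $a(F)>0$.*

**Proof.** The bounds and precedence constraints that hold with equality at $x^*$ define the $m$-dimensional affine space $x^*+\operatorname{span}\{\chi^{F_1},\dots,\chi^{F_m}\}$. The point $x^*$ is a vertex exactly when the other tight inequalities reduce this space to a point. □

**Remark.** Lifted MIC inequalities, in the form of [10, Eq. (2)], can miss the maximal violation by a factor $\Omega(n)$ even when $k=1$. Take no arcs, an even number $N$ of nodes of weight one, a node $f$ of weight $N$, and $b=3N/2$. Let $x^*_f=1/2$, and let all other coordinates be one.

A minimal cover $C$ consists of $f$ and $N/2+1$ other nodes. The feasible sets $V\setminus\{f\}$ and $C\setminus\{i\}$, $i\in C$, force all lifting coefficients to be zero, so the violation is $1/(N+4)$. In contrast, the valid inequality $\frac N2x_f+\sum_{i\ne f}x_i\le N$ has violation $1/6$.

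We use two results on approximation algorithms. In the *Minimum Union* problem, usually called Minimum $k$-Union, we are given $M$ sets and an integer $\tau\le M$, and we must choose $\tau$ of the sets so that their union is smallest.

**Theorem 5** (Chlamtáč et al. [6]; Chlamtáč, Dinitz and Makarychev [7]). *Minimum Union has a deterministic polynomial-time $2\sqrt M$-approximation algorithm. For every fixed $\varepsilon>0$ it has a polynomial-time $O(M^{1/4+\varepsilon})$-approximation algorithm.*

The second algorithm uses subsampling, and we treat it as randomized.

**Theorem 6** (Fakcharoenphol, Rao and Talwar [11]; Gupta [13]). *Given a metric $d$ on a set $V$ of $n$ points and weights $c_{uv}\ge0$ on pairs, one can compute in deterministic polynomial time a tree $T$ with node set $V$ such that*

$$\sum_{u,v}c_{uv}\,d_T(u,v)\le O(\log n)\sum_{u,v}c_{uv}\,d(u,v),$$

*where $d_T$ is the distance in $T$ when each edge $uv$ has length $d(u,v)$.*

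Here [11] supplies a dominating tree metric, and [13] removes its Steiner nodes at the cost of a constant factor. Shortening each edge $uv$ to $d(u,v)$ then only decreases distances.

## 3. Certificates and approximate separation

If we could maximize $\alpha x$ over $K$, we could solve (1). We will settle for a feasible closure that may be far from optimal for $\alpha$, provided that its value is an upper bound for a modified objective. The modification must vanish at $x^*$ and must not increase the norm too much. For an affine function $\ell$, let $\|\ell\|$ denote the one-norm of its linear part.

**Definition 7.** A *$\rho$-certificate* for $\alpha\in\mathbb Q^V$ at $x^*$ consists of a feasible closure $\hat X$ and an affine function $\ell$ such that

* (C1) $\ell(\chi^X)\le\alpha(\hat X)$ for every feasible closure $X$,
* (C2) $\ell(x^*)=\alpha x^*$, and
* (C3) $\|\ell\|\le\rho\|\alpha\|_1$.

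The next proof uses the familiar device of running the ellipsoid method with an incomplete separation routine, as in Carr et al. [5].

**Proposition 8.** *Let $x^*\in P(G,a,b)$, and suppose that a subroutine returns a $\rho$-certificate at $x^*$ for any given $\alpha$. Then $x^*$ can be separated with ratio $2\rho$ using polynomial time and polynomially many calls to the subroutine.*

**Proof.** For $\eta>0$, let

$$D_\eta=\{\alpha:\|\alpha\|_1\le1,\ \ \alpha x^*-\alpha(X)\ge\eta\ \text{ for every feasible closure }X\}.$$

By (1), $D_\eta\ne\emptyset$ if and only if $\eta\le\delta(x^*)$. Moreover, $\delta(x^*)\le 1$ is the value of a linear program whose constraints each have polynomial encoding length. Hence either $\delta(x^*)=0$ or $\delta(x^*)\ge2^{-q}$, for a known $q$ that is polynomial in the input size.

For $\eta=1,\frac12,\dots,2^{-q}$ in turn, run the oracle-polynomial algorithm of [12, Section 6.4] that finds a point of $D_\eta$ or proves that $D_\eta$ is empty. Answer a query $\alpha$ as follows.

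1. If $\|\alpha\|_1>1$, return a violated facet of the unit ball.
2. Otherwise compute a certificate $(\hat X,\ell)$ for $\alpha$. If $\alpha x^*-\alpha(\hat X)<\eta$, return the constraint of $D_\eta$ given by $\hat X$.
3. Otherwise stop everything and output the inequality $\ell(x)\le\alpha(\hat X)$.

If a run ends by returning a point of $D_\eta$, query that point as well. If Step 3 is never reached, report that $x^*\in K$.

An inequality output in Step 3 is valid by (C1). By (C2), $x^*$ exceeds its right-hand side by at least $\eta$. In particular $\ell$ is not constant, and by (C3) the violation is at least $\eta/\rho$.

The answers in Steps 1 and 2 are those of a correct separation oracle for $D_\eta$. Therefore a run with $\eta\le\delta(x^*)$ must reach Step 3. If $\delta(x^*)>0$, the algorithm thus stops at some $\eta>\delta(x^*)/2$. If $\delta(x^*)=0$, no valid inequality is violated, so Step 3 is never reached. □

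## 4. Shrinking and fractional break-points

To construct certificates we shrink each fractional component to a single node. This is coarser than the canonical partition of [10], and it does not preserve the maximal violation. We will pay for it with $O(k)$ tight precedence constraints. Once we have decided which components to select, it remains to make room for them by discarding nodes of $I$.

### 4.1. Making room among the variables at one

Discarding a node forces us to discard its reverse closure. This leads to a version of Minimum Union with weights and costs, in which the demand must be met in full.

**Lemma 9.** *Suppose that Minimum Union with at most $n$ sets has a polynomial-time $\mu$-approximation algorithm. Consider at most $n$ sets $R_j$, $j\in D$, on at most $n$ elements, with set weights $a_j\ge0$, element costs $p_u\ge0$, and a demand $\lambda\le a(D)$. Then*

$$\min\Big\{p\Big(\bigcup_{j\in J}R_j\Big): J\subseteq D,\ a(J)\ge\lambda\Big\}$$

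*can be approximated in polynomial time within a factor $\bar\mu=O(\mu\log^2n)$.*

**Proof.** Assume $\lambda>0$, and let $J^*$ be an optimal solution, of cost $\mathrm{opt}$. We make two guesses, each with $O(n)$ possibilities, and return the cheapest feasible solution found. Runs that cannot be completed are abandoned. We analyze the run with correct guesses.

First guess $c=\max_{j\in J^*}p(R_j)\le\mathrm{opt}$, and delete all sets that cost more than $c$. If $c=0$, take all remaining sets. Otherwise replace each element $u$ of the remaining sets by $\lceil np_u/c\rceil\le n$ copies. A union of cost $y$ now has between $ny/c$ and $ny/c+n$ elements. In particular, the union of $J^*$ has at most $2n\,\mathrm{opt}/c$ elements. We obtain the following property.

$(*)$ In any subfamily containing at least $t$ members of $J^*$, the given algorithm finds $t$ sets whose union costs at most $2\mu\,\mathrm{opt}$.

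Sort the sets by non-increasing weight, and guess the first one that is not in $J^*$. If there is none, take all sets. Otherwise let $w$ be its weight, and let $J$ consist of this set and all earlier ones. Their union costs at most $\mathrm{opt}+c\le2\,\mathrm{opt}$.

We now enlarge $J$, keeping track of $e=\lambda+w-a(J)$. Since $J$ contains a set of weight $w$ outside $J^*$, we always have

$$a(J^*\setminus J)\ge\lambda-(a(J)-w)=e.$$

Every set outside $J$ weighs at most $w$, so initially $e\le nw$. We are done as soon as $e\le w$.

Suppose $e>w$. Put $q=\lceil\log 2n\rceil$. For $i=1,\dots,q$, let class $i$ consist of the sets outside $J$ with weight in $(2^{-i}w,2^{1-i}w]$. The sets outside $J$ that lie in no class weigh at most $w/2<e/2$ in total. Hence, in some class $i$, the members of $J^*$ weigh at least $e/(2q)$, and there are at least

$$t_i=\lceil 2^ie/(4qw)\rceil$$

of them. On the other hand, any $t_i$ sets of class $i$ weigh at least $e/(4q)$.

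For each class $i$ with at least $t_i$ members, use the given algorithm to choose $t_i$ of them, and add the cheapest of these answers to $J$. By $(*)$ the cost grows by at most $2\mu\,\mathrm{opt}$, while $e$ drops to at most $(1-\frac1{4q})e$. After $O(q\log n)$ rounds we have $e\le w$. □

### 4.2. Constructing the certificates

**Proposition 10.** *Let $x^*\in P(G,a,b)$ have $m$ fractional components and $k$ fractional break-points, and let $\bar\mu\ge1$ be as in Lemma 9. For any $\alpha$, a $(4k+\bar\mu+2)$-certificate at $x^*$ can be computed in time $2^m$ times a polynomial in the input size. If $I=\emptyset$, it is a $(4k+3)$-certificate.*

**Proof.** Put $p_i=|\alpha_i|$. We first define a penalty function, then $\hat X$ and $\ell$, and finally verify (C1).

(a) For $i\in F$, follow tight arcs backwards from $i$ until a break-point $c(i)$ is reached. Then $i\in cl(c(i))$, and $c(i)$ lies in the component of $i$. If $i$ is a break-point, then $c(i)=i$.

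Call two break-points $c,c'$ of a component *adjacent* if some node $w(c,c')$ of that component lies in $cl(c)\cap cl(c')$. For each tight arc $(i,j)$ in $F$ we have $j\in cl(c(i))\cap cl(c(j))$. Hence adjacency connects the break-points of each component. Choose a spanning tree on them in each component, let $\Phi$ be the resulting set of $k-m$ pairs, and define

$$s(x)=\sum_{\{c,c'\}\in\Phi}\big(2x_{w(c,c')}-x_c-x_{c'}\big).$$

Then $s(x^*)=0$ and $\|s\|\le4k$. For a closure $X$, every term of $s(\chi^X)$ is a non-negative integer. If $s(\chi^X)=0$, then $X$ contains either all or none of the break-points of each component.

(b) For $S\subseteq\{1,\dots,m\}$, let

$$C_S=cl\Big(\bigcup_{t\in S}F_t\Big),\qquad Y_S=I\cup C_S,\qquad D_S=I\setminus C_S.$$

Both $I$ and $Y_S$ are closures. Call $S$ *admissible* if $a(C_S)\le b$; the empty set is admissible. For admissible $S$, apply Lemma 9 to the sets $R_j=rcl(j)\cap D_S$, $j\in D_S$, with demand $\lambda_S=a(Y_S)-b\le a(D_S)$. Let $J$ be the solution found, and put $U_S=\bigcup_{j\in J}R_j\supseteq J$.

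Since $C_S$ is a closure disjoint from $J$, it is disjoint from $rcl(J)$. Thus $Y_S\setminus U_S=Y_S\setminus rcl(J)$ is a closure. It is feasible because $a(U_S)\ge\lambda_S$. Let $\hat X$ maximize $\alpha(\cdot)$ among the closures $Y_S\setminus U_S$ with $S$ admissible.

(c) Define

$$\ell(x)=\alpha x-\|\alpha\|_1\,s(x)-\sum_{i\in F}p_i(x_i-x_{c(i)})-\sum_{i\in O}p_ix_i-(1+\bar\mu)\sum_{i\in I}p_i(1-x_i).$$

Every subtracted term is non-negative on closures and zero at $x^*$. This gives (C2). The stated bounds in (C3) follow from

$$\|\ell\|\le(1+4k)\|\alpha\|_1+2p(F)+p(O)+(1+\bar\mu)p(I).$$

(d) Let $X$ be a feasible closure. If $s(\chi^X)\ge1$, then $\ell(\chi^X)\le\alpha(X)-\|\alpha\|_1\le\alpha(\hat X)$, because the values of any two sets differ by at most $\|\alpha\|_1$.

Otherwise, let $S$ index the components whose break-points lie in $X$. Then $C_S\subseteq X$, so $S$ is admissible. Put $U=I\setminus X\subseteq D_S$. The set $X\cap Y_S=Y_S\setminus U$ has weight at most $b$, so $a(U)\ge\lambda_S$. Also, $R_j\subseteq U$ for all $j\in U$, because $X$ is a closure. Hence $U$ is a solution of cost $p(U)$ to the problem solved in (b), and

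$$p(U_S)\le\bar\mu\,p(U).$$

Each node $i\in X\setminus Y_S$ either lies in $O$, or lies in $F$ and has $c(i)\notin X$. Therefore

$$\begin{aligned}
\ell(\chi^X)&\le\alpha(X)-p(X\setminus Y_S)-(1+\bar\mu)p(U)\\
&\le\alpha(Y_S\setminus U)-(1+\bar\mu)p(U)\\
&\le\alpha(Y_S)-\bar\mu\,p(U)\\
&\le\alpha(Y_S)-p(U_S)\ \le\ \alpha(Y_S\setminus U_S)\ \le\ \alpha(\hat X).\qquad\square
\end{aligned}$$

**Theorem 11.** *Let $x^*\in P(G,a,b)$ have $m$ fractional components and $k$ fractional break-points. In time $2^m$ times a polynomial in the input size, $x^*$ can be separated*

1. *with ratio $O(k+\sqrt n\log^2n)$, by a deterministic algorithm;*
2. *with ratio $O(k+n^{1/4+\varepsilon})$, for any fixed $\varepsilon>0$, by a randomized algorithm whose output is correct with probability at least $1-2^{-n}$.*

*The running time is polynomial if $x^*$ is a vertex of $P(G,a,b)$, or of a polytope obtained from it by adding $O(\log n)$ inequalities.*

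**Proof.** Combine Propositions 8 and 10 with Theorem 5. For the second statement, use Theorem 5 with $\varepsilon/2$ to absorb the factor $\log^2n$. Repeat each randomized call polynomially many times and keep its best answer. By the union bound, all calls then meet their guarantee with probability at least $1-2^{-n}$. The last claim follows from Proposition 4. □

In the randomized case, the error probability applies to the validity of the inequality as well as to its violation.

## 5. Hardness of approximate separation

Both reductions in this section place many shifted copies of a hard instance among the variables at one. A few fractional variables act as selectors, which ensure that only one copy can be used at a time. By (1), a random feasible closure whose marginals are close to $x^*$ gives an upper bound on $\delta(x^*)$.

### 5.1. The dependence on the number of fractional break-points

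Let $\nu\ge4$ be a power of two, and let $H$ be a graph with node set $\mathbb Z_\nu$. Deciding whether $H$ has a clique of size $\nu/2$ is NP-complete, and under ETH it cannot be done in time $2^{o(\nu)}$ [14]. Indeed, any clique instance can be brought to this form by adding universal nodes and then isolated nodes, with a constant-factor increase in the number of nodes.

Choose $L=2^r\ge\nu$, and put

$$\tau=\binom{\nu/2}{2},\qquad h=r\nu+\nu/2,\qquad W=\tau L.$$

For $z\in\{0,\dots,L-1\}$, let $z_1,\dots,z_r$ be its binary digits. The PCKP instance has three kinds of nodes.

* **Items.** There are $2r$ *selectors* $f_{j,\sigma}$, with $1\le j\le r$ and $\sigma\in\{0,1\}$, each of size $\nu$. There are $\nu$ further items $g_v$, $v\in\mathbb Z_\nu$, each of size one. The total size is $2h$, and the weight of an item is $W$ times its size.
* **Tokens.** For each $z$ and each edge $uv$ of $H$ there is a token $(z,uv)$ of weight one. It is entered by arcs from $f_{1,z_1},\dots,f_{r,z_r}$, $g_{u+z}$ and $g_{v+z}$. Let $\Gamma$ be the set of tokens.
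* **Fences.** Order the items arbitrarily. Between consecutive items $i,i'$, add nodes $u_1,\dots,u_{L-1}$ and $w_1,\dots,w_L$ of weight zero. With $u_0=i$ and $u_L=i'$, add the arcs $(u_{t-1},w_t)$ and $(u_t,w_t)$ for $t=1,\dots,L$.

Let $b=|\Gamma|+Wh-\tau$. There is no directed path of length two, so the graph is acyclic and transitive. Also $a(cl(i))\le|\Gamma|+W\nu\le b<a(V)$ for every node $i$.

Let $x^*$ equal one on the tokens and

$$\theta=\frac12-\frac1{2hL}$$

on all other nodes. Then $ax^*=b$, and the fences make $F$ a single component. By Proposition 4, $x^*$ is a vertex. Its fractional break-points are the items and the nodes $u_t$, so $k=(2r+\nu-1)L+1$.

**Proposition 12.** *If $H$ has a clique of size $\nu/2$, then $\delta(x^*)\le1/L$. Otherwise $\delta(x^*)\ge1/(4h)$.*

**Proof.** Let $C$ be a clique of size $\nu/2$, and choose $z$ uniformly at random. Let $X$ contain all items and tokens except

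* the selectors $f_{j,z_j}$, for $j=1,\dots,r$,
* the items $g_{v+z}$ with $v\in C$, and
* the $\tau$ tokens $(z,uv)$ with $u,v\in C$.

In each fence, independently choose a uniform position $t_0\in\{1,\dots,L\}$. For $t<t_0$, put $u_t$ in $X$ if and only if $u_0\in X$. For $t\ge t_0$, put $u_t$ in $X$ if and only if $u_L\in X$. Put $w_t$ in $X$ if and only if $u_{t-1}$ or $u_t$ is in $X$.

Every arc entering an omitted token comes from an omitted item, so $X$ is a closure. Its items have total size $h$, so $a(X)=b$.

Each token is omitted with probability at most $1/L$. Since $\nu$ divides $L$, each item lies in $X$ with probability $1/2$, and hence so does each $u_t$. Conditional on $t_0\neq t$, the node $w_t$ lies in $X$ with probability $1/2$. Its overall probability is therefore between $\frac12$ and $\frac12+\frac1{2L}$. Thus the point $\mathbb E[\chi^X]\in K$ is within $1/L$ of $x^*$ in every coordinate, and (1) gives the first claim.

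Now suppose that $H$ has no clique of size $\nu/2$. We claim that

$$\nu\sum_{j,\sigma}x_{f_{j,\sigma}}+\sum_vx_{g_v}\le h-1 \tag{2}$$

is valid. Suppose that a feasible closure $X$ contains items of total size at least $h$. The knapsack constraint forces it to omit at least $\tau$ tokens.

If two omitted tokens have different indices $z$, then at least $r+1$ selectors are omitted. The items of $X$ then have total size at most $(r-1)\nu+\nu<h$, a contradiction.

So all omitted tokens have the same index $z$, and the $r$ selectors $f_{j,z_j}$ are omitted. These tokens correspond to at least $\tau$ distinct edges of $H$. As there is no clique of size $\nu/2$, these edges have more than $\nu/2$ endpoints, so more than $\nu/2$ items $g_v$ are omitted. The total size is again less than $h$, and the claim follows.

The violation of (2) is $(2h\theta-h+1)/(2h)=(1-1/L)/(2h)\ge1/(4h)$. □

**Theorem 13.** *Consider polynomial-time algorithms that separate every fractional vertex of $P(G,a,b)$, and fix $\varepsilon\in(0,1)$.*

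1. *Unless $\mathcal P=\mathcal{NP}$, no such deterministic algorithm has ratio $O(n^{1-\varepsilon})$. Nor can one have ratio $O(k^{1-\varepsilon})$, even on instances with $k=\Theta(n^\gamma)$ for a fixed rational $\gamma\in(0,1)$. This holds with polynomially bounded weights, and it extends to bounded-error randomized algorithms unless $\mathcal{NP}\subseteq\mathcal{BPP}$.*
2. *Under ETH, no such deterministic algorithm has ratio $O(k/\log^4k)$.*

**Proof.** By Proposition 12, an algorithm with ratio smaller than $L/(4h)$ decides the clique problem: its output has violation greater than $1/L$ exactly when there is no clique. In both cases below, $r\le\nu$ for large $\nu$, and then

$$L\le k\le3\nu L,\qquad n\le\nu^2L,\qquad 4h\le6r\nu.$$

For the first statement, take $L=\nu^c$ with a fixed integer $c\ge5/\varepsilon$. The size of the instance and its weights are polynomial in $\nu$, and

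$$\frac{n^{1-\varepsilon}}{L/(4h)}\le\frac{6\nu^4}{L^{\varepsilon}}\le\frac6\nu\longrightarrow0.$$

This excludes the ratios $O(n^{1-\varepsilon})$ and $O(k^{1-\varepsilon})$. Given $\gamma$, increase $c$ so that $\nu^2L\le L^{1/\gamma}$. Then add isolated nodes of weight zero and value one until $n=\lceil k^{1/\gamma}\rceil$. The point remains a vertex, and neither $k$ nor $\delta(x^*)$ changes.

For the second statement, take $r=\lceil\nu^{0.9}\rceil$. The instance has size $2^{o(\nu)}$, and

$$\frac{k/\log^4k}{L/(4h)}\le\frac{18\nu^2}{r^3}\longrightarrow0.\qquad\square$$

### 5.2. The dependence on Minimum Union

The use of Minimum Union in Theorem 11 also reflects a real difficulty. The points constructed next are not vertices of $P(G,a,b)$, but they lie in the range where that theorem gives polynomial time.

**Proposition 14.** *Given a Minimum Union instance with optimal value $\kappa\ge1$, one can construct in polynomial time a PCKP instance, an integer $L$, and a point $x^*\in P(G,a,b)$ with $m=k=O(\log n)$, such that*

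$$\frac{\kappa}{4L}\le\delta(x^*)\le\frac\kappa L.$$

**Proof.** Suppose that the instance has $N$ elements and asks for $\tau$ sets. Let $r\ge2$ be the least integer with $L=2^r\ge2rN$, and identify the elements with members of $\mathbb Z_L$. Put $W=\tau L$.

Take $2r$ selectors $f_{j,\sigma}$ of weight $W$, and nodes $g_v$, $v\in\mathbb Z_L$, of weight zero. For each $z\in\mathbb Z_L$ and each given set $E$, take a token $(z,E)$ of weight one. It is entered by arcs from $f_{1,z_1},\dots,f_{r,z_r}$ and from $g_{v+z}$ for all $v\in E$. With $\Gamma$ the set of tokens, let $b=|\Gamma|+Wr-\tau$. Let $x^*$ equal $\frac12-\frac1{2rL}$ on the selectors and one elsewhere. Then $ax^*=b$ and $m=k=2r$.

Choose $z$ uniformly at random. Omit the $\tau$ tokens $(z,E)$ of an optimal solution, together with the $r$ selectors and the $\kappa$ nodes $g_v$ that have arcs into them. What remains is a feasible closure, and its marginals are within $\kappa/L$ of $x^*$. This proves the upper bound.

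For the lower bound, consider

$$\sum_{j,\sigma}x_{f_{j,\sigma}}-\frac1\kappa\sum_v(1-x_{g_v})\le r-1.$$

This holds for closures with fewer than $r$ selectors. A feasible closure with at least $r$ selectors omits at least $\tau$ tokens. It then has exactly $r$ selectors, and all its omitted tokens have the same index $z$. Hence it omits at least $\kappa$ nodes $g_v$, and the inequality is valid. Since $2r\le L/\kappa$, its violation is

$$\frac{1-1/L}{2r+L/\kappa}\ge\frac{\kappa}{4L}.\qquad\square$$

Separating these points with ratio $\rho$ therefore estimates $\kappa$ within a factor $4\rho$. Under the Hypergraph Dense versus Random conjecture of [7], Minimum Union is hard to approximate within a polynomial factor. Under that conjecture, the term $n^{1/4+\varepsilon}$ in Theorem 11 cannot be replaced by $n^{o(1)}$.

## 6. Vertices with no variable at one

A common way to simplify separation is to fix the integral variables first [10, Section 6]. At a fractional vertex this leaves the instance $(G[F],a,b-a(I))$, together with a vertex of it that has no coordinate equal to one. We show that the $n^{1-\varepsilon}$ barrier of Theorem 13 does not apply to such vertices.

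We replace the graph by a tree and use dynamic programming, as Räcke [18] does for minimum bisection. A ratio of order $\sqrt n$, up to logarithmic factors, was obtained for the related hypergraph bisection problem by Räcke et al. [19]. In our setting a cut in the tree need not give a closure, and one missing node may force out many others. We control this loss by first assigning representatives, so that each node depends on only $O(\sqrt n)$ of them.

**Theorem 15.** *A fractional vertex $x^*$ of $P(G,a,b)$ with $I=\emptyset$ can be separated in deterministic polynomial time with ratio $O(\min\{k,\sqrt n\log n\})$.*

**Proof.** The ratio $O(k)$ follows from Propositions 8 and 10, with no call to Minimum Union. We give an algorithm with ratio $O(\sqrt n\log n)$, and return the more violated of the two inequalities.

Since $F$ is a closure, $X\cap F$ is a feasible closure whenever $X$ is. Thus inequalities valid for $G[F]$ are valid for $G$, and by (1) deleting $O$ does not change $\delta(x^*)$. By Proposition 4 we may therefore assume that $G$ is connected, that $x^*=\theta\chi^V$ with $0<\theta<1$, and that $b=\theta a(V)<a(V)$. By Proposition 8 it suffices to construct an $O(\sqrt n\log n)$-certificate for a given $\alpha\ne0$. Put $p_i=|\alpha_i|$.

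(a) *Slacks.* The slack of an arc $(i,j)$ is $x_j-x_i$. Let $d$ be the distance in the undirected graph underlying $G$. For $u,v\in V$, let $\sigma_{uv}(x)$ be the sum of the slacks along a fixed shortest path between $u$ and $v$. Then $\sigma_{uv}(x^*)=0$ and $\|\sigma_{uv}\|\le2d(u,v)$. On closures, $\sigma_{uv}(x)\ge|x_u-x_v|$.

Let $\sigma_0(x)$ be the sum of the slacks over a spanning tree of $G$. Then $\sigma_0(x^*)=0$ and $\|\sigma_0\|\le2n$. For every closure $X$ other than $\emptyset$ and $V$, we have $\sigma_0(\chi^X)\ge1$.

(b) *Representatives.* Start with $Q=\emptyset$. While some node $q$ satisfies $|cl(q)\setminus cl(Q)|\ge\sqrt n$, add it to $Q$. At the end $|Q|\le\sqrt n$, and $|cl(i)\setminus cl(Q)|<\sqrt n$ for all $i$.

For $u\in cl(Q)$, choose $\pi(u)\in Q$ with $u\in cl(\pi(u))$. For all other nodes let $\pi(u)=u$. The sets $N_i=\{\pi(u):u\in cl(i)\}$ satisfy

$$|N_i|\le2\sqrt n,\qquad d(\pi(i),v)\le3\quad\forall v\in N_i. \tag{3}$$

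The second bound comes from the walk $\pi(i),i,u,\pi(u)$.

(c) *The tree.* Apply Theorem 6 to $d$, where each $i\in V$ contributes weight $p_i$ to every pair $(\pi(i),v)$ with $v\in N_i$. For an edge $e$ of the resulting tree $T$, let $w_e$ be the sum of $p_i$ over those $i$ for which $e$ lies on the path in $T$ from $\pi(i)$ to some node of $N_i$. Then $0\le w_e\le\|\alpha\|_1$. By (3),

$$\sum_{uv\in T}w_{uv}\,d(u,v)\le\sum_ip_i\sum_{v\in N_i}d_T(\pi(i),v)=O(\sqrt n\log n)\,\|\alpha\|_1. \tag{4}$$

(d) *A knapsack problem on the tree.* Consider

$$\begin{array}{ll}\max&\Psi(z)=\displaystyle\sum_{u\in V}\alpha_uz_{\pi(u)}-\sum_{uv\in T}w_{uv}|z_u-z_v|\\[2mm] s.t.&\displaystyle\sum_{u\in V}a_uz_{\pi(u)}\le b,\quad z\in\{0,1\}^V.\end{array} \tag{5}$$

Round the $2n-1$ coefficients $\alpha_u$ and $w_{uv}$ to the nearest multiple of $\|\alpha\|_1/(2n^2)$. This changes each value of $\Psi$ by at most $\|\alpha\|_1/(2n)$, and leaves $O(n^3)$ possible values for any partial sum.

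The rounded problem is solved by dynamic programming on $T$. For each rooted subtree, each value of $z$ at its root and each objective value, we store the least weight attaining them, merging children one at a time. We obtain in polynomial time a feasible $\hat z$ whose value $\Psi(\hat z)$ is within $\|\alpha\|_1/n$ of the optimum of (5). Replacing $\hat z$ by zero if necessary, we also have $\Psi(\hat z)\ge0$.

(e) *The closure.* Let $Z=\{u:\hat z_{\pi(u)}=1\}$ and $\hat X=\{i:cl(i)\subseteq Z\}$. Then $\hat X$ is a closure, and $a(\hat X)\le a(Z)\le b$.

If $i\in Z\setminus\hat X$, then $\hat z_{\pi(i)}=1$ and $\hat z_v=0$ for some $v\in N_i$. So $\hat z$ changes value across some edge $e$ on the path from $\pi(i)$ to $v$, and $p_i$ is counted in $w_e$. It follows that

$$\alpha(\hat X)\ge\alpha(Z)-p(Z\setminus\hat X)\ge\Psi(\hat z). \tag{6}$$

(f) *The certificate.* Define

$$\ell(x)=\sum_{u\in V}\alpha_ux_{\pi(u)}-\sum_{uv\in T}w_{uv}\,\sigma_{uv}(x)-\frac{\|\alpha\|_1}{n}\,\sigma_0(x).$$

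Since $x^*$ is constant, $\ell(x^*)=\alpha x^*$, which is (C2). By (a) and (4), $\|\ell\|=O(\sqrt n\log n)\|\alpha\|_1$, which is (C3).

It remains to check (C1). For $X=\emptyset$, (6) gives $\ell(0)=0\le\alpha(\hat X)$. Any other feasible closure $X$ differs from $V$, so $\sigma_0(\chi^X)\ge1$. Moreover, $\chi^X$ is feasible for (5), because $\pi(u)\in X$ implies $u\in X$. Using (a), (d) and (6), we conclude that

$$\ell(\chi^X)\le\Psi(\chi^X)-\frac{\|\alpha\|_1}n\le\Psi(\hat z)\le\alpha(\hat X).\qquad\square$$

## 7. Final remarks

Fractional break-points were used in [10] to speed up the search for cuts. We have shown that their number also controls how strong a cut can be found efficiently at a vertex. When $k=\Theta(n^\gamma)$ with $1/4<\gamma<1$, a randomized algorithm attains ratio $O(k)$, and the exponent of $k$ cannot be lowered unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

We have not determined the best ratio at vertices with $k\le n^{1/4}$, or at vertices with no variable at one. Our algorithms also rely on the ellipsoid method, and we have not tested them computationally. Each certificate is nevertheless an explicit valid inequality, so the constructions of Sections 4 and 6 could be tried as the pricing step of a Fenchel or local cut procedure.
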